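# How Far Can One Markov Chain See? Simultaneous Error Bounds for Unbounded Families of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain run under one prior can be reweighted to estimate marginal likelihoods and posterior expectations under a whole family of priors. These estimates are known to converge uniformly on compact families, under moment conditions. We ask whether, for an unrestricted family, the output itself can tell us where they are accurate. Under a log-concavity condition it can, and we find the exact order of the thresholds. For a run of length $n$, the estimates are simultaneously accurate wherever the effective sample size is of larger order than $\log^3 n$. This holds on the entire parameter space of an exponential family, and in fixed dimension it holds over all log-concave reweightings of a log-concave posterior. For a single prior or a one-parameter family, the threshold is $\log^2 n$. Neither threshold can be lowered. The results follow from finite-sample bands which require no moments of the weights beyond the first.

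## 1. Introduction

We study the following situation. A probability measure $P$ is explored by a Markov chain $\theta_1,\theta_2,\ldots$, and the output is reweighted by each member of a family $\{f_h,\ h\in\mathcal H\}$ of nonnegative functions. The family is so large that, however long the run, some of the resulting estimates are wrong. We wish to find, from the output alone, a large set of $h$ on which all of them are right.

In Bayesian analysis the problem arises as follows. Let $\{\nu_h\}$ be a family of prior densities, with posteriors $\nu_{h,y}$ and marginal likelihoods $m_y(h)\in(0,\infty)$. Let $P$ be the posterior under a positive reference prior $\nu_*$, and put $f_h=\nu_h/\nu_*$. Write $P(f)=\int f\,dP$. Then $B(h)=P(f_h)$ is proportional to $m_y(h)$, and $I_g(h)=P(gf_h)/P(f_h)$ is the posterior expectation of $g$ under $\nu_h$. The usual estimates are
$$
B_n(h)=\frac1n\sum_{i=1}^n f_h(\theta_i),\qquad \hat I_g(h)=\sum_{i=1}^n g(\theta_i)w_i^{(h)},\qquad w_i^{(h)}=\frac{f_h(\theta_i)}{nB_n(h)} .
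$$

Doss and Park (2018) prove uniform consistency and functional central limit theorems for these estimates. They take $\mathcal H$ compact and impose moment conditions on suprema over $h$. They also warn that the estimates become unstable far from the reference prior, which leaves the user to choose $\mathcal H$ without knowing how far the chain can see. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) estimate the marginal likelihood function by umbrella sampling and bound the asymptotic variance. For one target, Agapiou et al. (2017) and Deligiannidis et al. (2024) give error bounds in terms of population moments of the weights, which are typically unknown.

In practice one relies on diagnostics, such as the effective sample size (Kong, Liu and Wong, 1994) and the largest weight,
$$
\mathrm{ESS}_n(h)=\Bigl\{\sum_i \bigl(w_i^{(h)}\bigr)^2\Bigr\}^{-1},\qquad Q_n(h)=\max_i w_i^{(h)},
$$
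or the Pareto tail index of Vehtari et al. (2024). Kallioinen et al. (2024) and Hu and McEwen (2026) use diagnostics of this kind for prior sensitivity analysis. The closest theoretical work is that of Chatterjee and Diaconis (2018), who treat one target and independent draws. They show that variance-based diagnostics can fail in general, and they propose $Q_n$ instead. They prove that a small $Q_n$ is necessary for accuracy, and that it is sufficient on the exponential scale for certain Gibbs measures.

We show that under log-concavity both diagnostics are valid simultaneously in $h$. The thresholds are as follows, and each is of the best possible order.

| Family of priors | Effective sample size | Largest weight |
|---|---|---|
| One prior, or a one-parameter exponential family | $\mathrm{ESS}_n\gg\log^2n$ | $Q_n\ll1/\log n$ |
| Exponential family with $k\ge2$ parameters | $\mathrm{ESS}_n\gg\log^3n$ | $Q_n\ll1/\log^2n$ |
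| All log-concave reweightings in dimension $d\ge2$ | $\mathrm{ESS}_n\gg\log^3n$ | $Q_n\ll1/\log^2n$ |

Section 2 states the results. Theorem 1 gives a band over the whole parameter space of an exponential family. Theorem 2 gives one over a nonparametric class, for which no functional central limit theorem need hold. Theorem 3 shows that the thresholds are sharp. Theorem 4 shows that no method based on the draws can improve on the band by more than logarithmic factors, even at a single $h$. Section 3 contains two illustrations, and the proofs are in the Appendix.

## 2. Accuracy of $B_n(\cdot)$ and $\hat I_g(\cdot)$ on a Region Chosen by the Chain

Throughout, $g$ is a fixed measurable function with values in $[0,1]$, $n\ge3$, and $0<\delta\le1/2$. We consider only those $h$ for which $B_n(h)>0$, and we measure the error by
$$
\Delta_n(h)=\max\Bigl\{\Bigl|\frac{B(h)}{B_n(h)}-1\Bigr|,\ \bigl|\hat I_g(h)-I_g(h)\bigr|\Bigr\}.
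$$
We use two conditions.

**A1.** The chain is stationary, and its transition operator has norm at most $1-\gamma<1$ on the mean-zero functions in $L_2(P)$.

**A2.** The function $t\mapsto\nu_{h,y}(\log f_h>t)$ is log-concave.

Condition A1 holds with $\gamma=1$ for iid draws. It holds with some $\gamma>0$ for stationary, reversible, geometrically ergodic chains (Roberts and Rosenthal, 1997). The $\theta_i$ may also be functions of a chain satisfying A1. Condition A2 concerns a single $h$, and Remark 1 explains how to check it.

Given a number $a\ge1$, put
$$
\epsilon_n(h)=\Bigl(\frac a{\mathrm{ESS}_n(h)}\Bigr)^{1/2},\qquad
r_n(h)=\epsilon_n\log(e+1/\epsilon_n)+\min\{\epsilon_n,\,aQ_n(h)\}\log n .
$$
Since $1/Q_n\le \mathrm{ESS}_n\le n$, we have
$$
r_n\le3\epsilon_n\log n\qquad\text{and}\qquad\epsilon_n^2\le aQ_n. \tag{2.1}
$$

### 2.1. Exponential Families of Priors

Let $\nu_h(\theta)=\exp\{\langle h,T(\theta)\rangle-\zeta(h)\}$, where $T$ takes values in $\mathbb R^k$. We take $\mathcal H$ to be the set of all $h$ for which the prior and the posterior are proper.

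**Theorem 1.** *Assume A1. There is a universal constant $C$ for which the following hold.*

1. *Let $a=Ck\log(n/\delta)/\gamma$. With probability at least $1-\delta$,*
$$
\min\{1,\Delta_n(h)\}\le C\,r_n(h)\qquad\text{for every } h\in\mathcal H\text{ satisfying A2}. \tag{2.2}
$$
2. *If $k=1$ and $\nu_*$ belongs to the family, the same is true with $a=C\log(2/\delta)/\gamma$. This value of $a$ also serves for any single prior satisfying A2, whether or not it belongs to an exponential family.*

The dimension of $\theta$ enters the bound only through $\gamma$.

**Remark 1.** By the theorem of Prékopa (1973), A2 holds whenever $\log f_h$ is a concave function of a random vector which has a log-concave density under $\nu_{h,y}$. This covers two situations.

- The posterior $\nu_{h,y}$ and the ratio $\nu_h/\nu_*$ are both log-concave in $\theta$.
- The statistic $T$ has a log-concave density under one posterior in the family, and hence under all of them, and $\nu_*$ is a finite mixture of members of the family. Here $\log f_h$ is concave in $T$ for every $h$. This includes both a single reference prior and serial tempering.

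Some such condition is needed. Suppose that $T\in\{0,1\}$, $P(T=1)=n^{-2}$ and $f_h\propto e^{hT}$, with $h=2\log n$. With probability tending to one, $\mathrm{ESS}_n(h)=n$ while $B(h)/B_n(h)$ is nearly $2$. We do not claim A2 for the topic model or the variable selection model of Doss and Park (2018).

### 2.2. All Log-Concave Reweightings

Now let $P$ have a log-concave density on $\mathbb R^d$, and let $\mathcal H$ index all log-concave Borel functions $f_h\ge0$ with $0<P(f_h)<\infty$. If the likelihood is log-concave and integrable and $\nu_*$ is flat, this includes every log-concave prior with positive marginal likelihood. Condition A2 holds throughout $\mathcal H$ by Remark 1.

**Theorem 2.** *Assume A1, and let $D=\max(d,4)$. There is a constant $C_d$, depending only on $d$, such that with $a=C_d\log(n/\delta)/\gamma$ we have, with probability at least $1-\delta$,*
$$
\min\{1,\Delta_n(h)\}\le C_d\Bigl\{r_n(h)+\Bigl(\frac a{\mathrm{ESS}_n(h)}\Bigr)^{2/(D+1)}\Bigr\}\qquad\text{for every }h\in\mathcal H .
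$$

**Corollary 1.** *Suppose that the chain is Harris ergodic and that its stationary version satisfies A1. Let it start anywhere, and put*
$$
\mathcal H_n=\{h\text{ satisfying A2}:\ \mathrm{ESS}_n(h)\ge e_n\ \text{ or }\ Q_n(h)\le q_n\}.
$$

1. *In the setting of Part 1 of Theorem 1, or of Theorem 2, if $e_n/\log^3n\to\infty$ and $q_n\log^2n\to0$, then $\sup_{\mathcal H_n}\Delta_n\to0$ almost surely.*
2. *In the setting of Part 2 of Theorem 1, if $e_n/\log^2n\to\infty$ and $q_n\log n\to0$, then $\sup_{\mathcal H_n}\Delta_n\to0$ in probability.*

Thus the threshold for the nonparametric class has the same order as the threshold for two parameters.

**Remark 2.** For $d\ge4$ the exponent $2/(d+1)$ cannot be improved. Let $P$ be uniform on a ball, let the draws be iid, and let $f_h$ be the indicator of their convex hull. Then $\mathrm{ESS}_n(h)=n$, while $1-B(h)/B_n(h)$ is the probability of the complement of the hull. Its expectation has order $n^{-2/(d+1)}$ (Bárány and Larman, 1988). In particular there is no uniform $n^{-1/2}$ rate.

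**Remark 3.** Several of our tools have a history. Truncation of weights goes back at least to Ionides (2008), and extrapolation of a log-concave tail is classical in reliability theory (Barlow and Proschan, 1965). Relative deviation bounds are developed by Giné and Koltchinskii (2006), and are applied to importance weights with two moments by Cortes, Mansour and Mohri (2010). Carpenter et al. (2018) approximate convex sets by polytopes under log-concave measures, and Kur, Dagan and Rakhlin (2019) obtain the rate $n^{-2/(d+1)}$ for absolute deviations over convex sets. We need versions of these last results in which the error is relative to the probability of the set.

### 2.3. Sharpness

The bounds above are uniform over posteriors, so the examples which show them to be sharp are allowed to depend on $n$.

**Theorem 3.** *Let $d=k=2$, $\nu_h=\mathcal N(h,I)$ and $\nu_*=\nu_0$, and let the draws be iid. For all $K>0$ and $\delta\in(0,1/2]$ there is a $c>0$ with the following property. For every large $n$ and each statement below, there are a log-concave posterior $P$, arising from a bounded likelihood, and an indicator function $g$ for which the statement holds with probability at least $1-\delta$.*

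1. *A certain nonrandom $h$ has $\mathrm{ESS}_n(h)\ge K\log^2n$ and $Q_n(h)\le1/(K\log n)$, and yet*
$$
B(h)/B_n(h)\ge1+c\qquad\text{and}\qquad I_g(h)-\hat I_g(h)\ge c. \tag{2.3}
$$
2. *Some $h$ has $\mathrm{ESS}_n(h)\ge K\log^3n$ and $Q_n(h)\le1/(K\log^2n)$, and yet satisfies (2.3).*

**Remark 4.** The examples show where the logarithms come from. Weights with a nearly Pareto tail of index one have a sum about $\log n$ times their maximum. Their effective sample size is then of order $\log^2n$, although a fixed fraction of the target remains unseen. With two parameters there can be polynomially many such tails. One of them is missing its $c\log n$ largest weights by chance, and this makes the diagnostics look better by another factor of $\log n$.

We next compare the band with what any method could achieve. Fix $h$, put $w=f_h/B(h)$, and define $b$ and $\omega_n(h)$ by
$$
P\{\min(1,w/b)^2\}=1/n,\qquad \omega_n(h)=P\{w\min(1,w/b)\}.
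$$

**Theorem 4.** *In the setting of Section 2.1, suppose that $\nu_*$ belongs to the family, that $T$ has a log-concave density under $P$, and that the draws are iid, with $n\ge100$.*

1. *With probability at least $1-3\delta$, we have $\mathrm{ESS}_n(h)^{-1/2}\le4\omega_n(h)/\delta$.*
2. *Suppose that $\omega_n(h)\ge4n^{-1/2}$. There is another posterior $P'$, under which $T$ also has a log-concave density, with the following property. Every estimator of $B(h)$ computed from the draws and the priors has, under $P$ or under $P'$, an error of at least $\omega_n(h)P(f_h)/8$ with probability at least $1/15$.*

For fixed $k$, the simultaneous band (2.2) therefore has radius $O_P(\omega_n(h)\log^{3/2}n)$ at $h$. Unless this is already the parametric rate up to logarithms, no estimator of $B(h)$ has relative error of smaller order than $\omega_n(h)$ under both posteriors.

## 3. Illustrations

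### 3.1. Sensitivity Analysis in Logistic Regression

Take $\nu_*=\mathcal N(0,\sigma_*^2I)$ for the $d$ regression coefficients. The Pólya–Gamma sampler for these coefficients is reversible and uniformly ergodic (Choi and Hobert, 2013), so its stationary version satisfies A1. Consider the elastic net priors
$$
\nu_h(\theta)\propto\exp\{-h_1\|\theta\|_1-h_2\|\theta\|_2^2\},\qquad h_1\ge0,\quad h_2\ge1/(2\sigma_*^2).
$$
They satisfy A2, so Theorem 1 covers this entire unbounded family with $k=2$, whatever $d$ may be. For fixed $d$, Theorem 2 also covers their restrictions to arbitrary convex sets, such as those given by sign or order constraints. The constraints may be chosen after the output has been inspected. We have not optimized the constants, and numerical use of the bands requires a lower bound on $\gamma$.

### 3.2. Hyperparameter Choice without Compactness

In the same model let $\nu_h=\mathcal N(\mu,\tau^2I)$, with $\mu\in\mathbb R^d$ and $0<\tau<\sigma_*$. The estimate $B_n$ has no maximizer, since it tends to infinity when $\mu$ is one of the draws and $\tau\to0$. Instead, let $\hat h_n$ maximize $B_n$, within a factor $1-1/n$, subject to $\mathrm{ESS}_n(h)\ge\log^4n$. We claim that
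$$
m_y(\hat h_n)\to\sup_h m_y(h)\qquad\text{almost surely}.
$$
Each $f_h$ is bounded, so by the ergodic theorem $\mathrm{ESS}_n(h)$ grows linearly, and each fixed $h$ eventually satisfies the constraint. By Corollary 1, $B_n/B\to1$ uniformly on the constraint set, on which $B_n$ is therefore eventually bounded. Hence $\liminf_n B(\hat h_n)\ge B(h)$ almost surely. The claim follows on letting $h$ run through a maximizing sequence.

## Appendix

We write $Z(u)=\sum_{i=1}^nu(\theta_i)-nP(u)$. The constants $c$ and $C$ may change from line to line. We use the following known results.

**(F1)** Under A1, if $|u|\le1$ and $x>0$, then with probability at least $1-2e^{-x}$,
$$
|Z(u)|\le2\{nP(u^2)x/\gamma\}^{1/2}+20x/\gamma .
$$
This follows from the Bernstein inequality of Jiang, Sun and Fan (2018), which bounds the probability that $|Z(u)|>t$ by $2\exp[-\gamma t^2/\{4nP(u^2)+20t\}]$.

**(F2)** For every probability measure $\mu$ on $\mathbb R^k$ and every $\kappa\in(0,1/2]$, there is a family of at most $(k/\kappa)^{Ck}$ Borel sets with the following property. Every open or closed half-space $H$ satisfies $H^-\subset H\subset H^+$ and $\mu(H^+\setminus H^-)\le\kappa$ for two members $H^\pm$ of the family (Braverman et al., 2021; see also Haghtalab, Roughgarden and Shetty, 2020).

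**(F3)** For $\kappa\in(0,1]$, a compact convex subset of the unit ball of $\mathbb R^d$ contains a set of at most $C_d\kappa^{-(d-1)/2}$ points whose convex hull is within Hausdorff distance $\kappa$ of it (Bronshtein and Ivanov, 1975).

**(F4)** There are $c_1,C_1>0$, depending only on $d$, such that every log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at least $c_1$ on $\{|z|\le c_1\}$ and at most $C_1e^{-c_1|z|}$ everywhere (Kim and Samworth, 2016).

### A Deterministic Bound

Let $\psi\ge1$ be a nonincreasing function on $(0,1/2]$. Given the draws, call a set $A$ *regular* if
$$
|Z(u1_A)|\le\eta\,nP(A)+a\psi(\eta)\qquad\text{for all }\eta\in(0,1/2]\text{ and }u\in\{1,g\}. \tag{A.1}
$$

**Lemma 1.** *Suppose that $h$ satisfies A2 and that all the sets $\{f_h>s\}$, $s>0$, are regular. For $\eta_0\in(0,1/2]$, put*
$$
R=\eta_0+\frac{\epsilon_n^2}{\eta_0}\int_{\eta_0}^{1/2}\psi(\eta)\,d\eta+\min\{\epsilon_n,aQ_n\}\log n .
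$$
*Then $\min\{1,\Delta_n(h)\}\le CR$, where $C$ depends only on $\psi(1/2)$.*

*Proof.* We may assume that $R$ is smaller than any prescribed constant. Rescale $f=f_h$ so that $\sum_if(\theta_i)=1$. Write $E=\mathrm{ESS}_n(h)$, $N(s)=\#\{i:f(\theta_i)>s\}$ and $M(s)=nP(f>s)$. Then
$$
\int_0^\infty N(s)\,ds=1,\qquad\int_0^\infty sN(s)\,ds=\frac1{2E},\qquad M(s)\le2N(s)+Ca,
$$
where the last inequality is (A.1) with $\eta=1/2$.

Let $b=\min\{(aE)^{-1/2},Q_n\}$, so that $ab=\min\{\epsilon_n,aQ_n\}\le R\le1$. We have
$$
1/n\le b\le1,\qquad N(b)\le a,\qquad\sum_i\{f(\theta_i)-b\}_+\le ab. \tag{A.2}
$$
These are immediate if $b=Q_n$. Otherwise they follow from $b=1/(E\epsilon_n)$, $N(b)\le1/(Eb^2)$ and $\sum_i\{f(\theta_i)-b\}_+\le1/(Eb)$. In particular, $M(b)\le Ca$.

We first treat the truncated weights. Apply (A.1) to $\{f>s\}$ with $\eta(s)=\min\{1/2,\eta_0(1+Es)\}$, and integrate over $0<s<b$. For $u\in\{1,g\}$ this gives
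$$
|Z(u\,(f\wedge b))|\le\int_0^b\{\eta(s)M(s)+a\psi(\eta(s))\}\,ds
\le3\eta_0+\frac a{E\eta_0}\int_{\eta_0}^{1/2}\psi+Cab\le CR. \tag{A.3}
$$

We now bound the part of the target lying above $b$. Let $U(s)=nP(f1_{\{f>s\}})$ and $s_0=1/(4n)$. By (A.2) and (A.3), for small $R$,
$$
U(s_0)-U(b)\ge nP(f\wedge b)-ns_0-bM(b)\ge\tfrac34-CR\ge\tfrac12 .
$$
On the other hand,
$$
U(b)-U(eb)\le ebM(b)\le C'ab .
$$
Put $V=U(eb)$ and $\ell=\log(eb/s_0)$, so that $1\le\ell\le4\log n$. By A2, $\log U(e^t)$ is concave in $t$. If $V>0$, it follows that $\log\{U(s_0)/V\}\le\ell\log\{U(b)/V\}$, and hence
$$
1+\frac1{2V}\le\exp(C'ab\ell/V).
$$
If $V>C'ab\ell$, the right side is at most $1+2C'ab\ell/V$. This forces $C'ab\ell\ge1/4$, which is false for small $R$. Thus $V\le C'ab\ell$, and so $U(b)\le CR$.

Combining this with (A.2) and (A.3) gives $|Z(uf)|\le CR$ for $u\in\{1,g\}$. These two inequalities say that $|1-B/B_n|\le CR$ and $|\hat I_g-I_gB/B_n|\le CR$. The lemma follows because $0\le I_g\le1$. ∎

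### Proof of Theorem 1

Take $\psi(\eta)=\eta^{-1}\log(e/\eta)$. We may assume that $r_n(h)$ is small. With $\eta_0=\epsilon_n\log(e+1/\epsilon_n)$, the bound $\int_{\eta_0}^{1/2}\psi\le\frac12\log^2(e/\eta_0)$ gives $R\le Cr_n(h)$. It therefore suffices to show that, with probability at least $1-\delta$, all the sets $\{f_h>s\}$ are regular.

*Proof of Part 1.* We may assume that $k\le n$, since otherwise $r_n\ge1$. Each set $A=\{f_h>s\}$ is the inverse image of a half-space under $\theta\mapsto(T(\theta),\log\nu_*(\theta))\in\mathbb R^{k+1}$. By (F2), it lies between two sets $A^\pm$ with $P(A^+\setminus A^-)\le1/n$, taken from a fixed family of at most $n^{Ck}$ sets.

Apply (F1) to all the functions $u1_{A^\pm}$, with $x=Ck\log(n/\delta)$. Since $0\le u\le1$,
$$
Z(u1_{A^-})-1\le Z(u1_A)\le Z(u1_{A^+})+1 .
$$
Thus, with probability at least $1-\delta$, for all $A$ and $\eta$,
$$
|Z(u1_A)|\le2[\{nP(A)+1\}x/\gamma]^{1/2}+20x/\gamma+1\le\eta\,nP(A)+\frac{Cx}{\gamma\eta}.
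$$
This implies (A.1).

*Proof of Part 2.* The sets now belong to at most two nested families $\{F>t\}$, $t\in[-\infty,\infty]$, with $F=\pm T$ or $F=f_h$. Let $a_0=\log(2/\delta)/\gamma$. Within each family, group the sets according to $j=\lfloor nP(A)/a_0\rfloor$, and let $A_j^-$ and $A_j^+$ be the intersection and the union of group $j$. Then $ja_0\le nP(A_j^\pm)\le(j+1)a_0$.

Apply (F1) to $u1_{A_j^\pm}$ with $x_j=\log\{16(j+2)^2/\delta\}$. The failure probabilities sum to less than $\delta$, and $x_j/\gamma\le Ca_0\log(j+2)$. Sandwiching as before, we find that every $A$ in group $j$ satisfies
$$
|Z(u1_A)|\le C'a_0\{(j+1)\log(j+2)\}^{1/2}\le a_0\Bigl\{\frac{\eta(j+1)}2+\frac{C'^2\log(j+2)}{2\eta}\Bigr\}.
$$
Now use $\log(j+2)\le t(j+2)+\log(1/t)$ with $t=\eta^2/C'^2$. The right side is then at most $\eta ja_0+Ca_0\psi(\eta)$, which proves (A.1). ∎

### Proof of Theorem 2

Here all constants may depend on $d$. We need a polyhedral approximation whose error is proportional to the probability of the set.

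**Lemma 2.** *Let $P$ have a log-concave density $p$, let $A$ be a convex Borel set, and let $0<\eta\le1$. There are sets $A^-\subset A\subset A^+$, each an intersection of at most $C\eta^{-(d-1)/2}$ open or closed half-spaces, such that $P(A^+\setminus A^-)\le\eta P(A)$.*

*Proof.* If $P(A)=0$, then $A$ either lies in a hyperplane or is weakly separated by one from the support of $P$. We may then take $A^+$ to be a null hyperplane or half-space, and $A^-$ to be empty.

Otherwise, choose affine coordinates in which $P(\cdot\mid A)$ has mean zero and identity covariance, and put $q=p/P(A)$. By (F4), $A$ contains the ball of radius $c_1$, so its polar $A^\circ$ lies in the ball of radius $1/c_1$. The gauge of $A$ is $\|z\|=\sup_{v\in A^\circ}\langle v,z\rangle$. By (F3), for small $\kappa$ there are at most $C\kappa^{-(d-1)/2}$ points $v_i\in A^\circ$ such that $\phi(z)=\max_i\langle v_i,z\rangle$ satisfies
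$$
\|z\|-\kappa|z|\le\phi(z)\le\|z\| .
$$
Set $A^+=\{\phi\le1\}$ and $A^-=\{\phi(z)+\kappa\sqrt d\,|z|_\infty<1\}$. Then $A^-\subset A\subset A^+$, both sets have the required form, and
$$
\bigl|\|z\|-1\bigr|\le\kappa\sqrt d\,|z|\qquad\text{on }A^+\setminus A^-. \tag{A.4}
$$

On $A$ we have $q(z)\le C_1e^{-c_1|z|}$. If $z\in A^+\setminus A$ and $\lambda>\|z\|$, then $\lambda>1$ and $z/\lambda\in A$. By log-concavity,
$$
q(z)\le q(z/\lambda)^\lambda q(0)^{1-\lambda}\le C_1(C_1/c_1)^{\lambda-1}e^{-c_1|z|}.
$$
Let $\lambda\downarrow\|z\|$, and recall that $\|z\|\le1+\kappa|z|$. For $\kappa$ below a constant, we obtain $q(z)\le C_1e^{-c_1|z|/2}$ throughout $A^+$.

In polar coordinates $z=\rho v$, condition (A.4) confines $1/\rho$ to an interval of length $2\kappa\sqrt d$. Since $\rho^{d-1}d\rho=\rho^{d+1}|d(1/\rho)|$,
$$
\frac{P(A^+\setminus A^-)}{P(A)}\le C\kappa\sup_{\rho>0}\rho^{d+1}e^{-c_1\rho/2}\le C\kappa .
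$$
Take $\kappa=c\eta$. ∎

Now let $\alpha=(D-1)/2\ge3/2$, $\psi(\eta)=\eta^{-\alpha}$ and $a_0=\log(n/\delta)/\gamma$. We show that, with probability at least $1-\delta$, every convex set is regular with $a=Ca_0$.

For $0\le l\le\log_2(4n)$, apply Lemma 2 with $\eta=2^{-l}$. The resulting polyhedra use at most $J_l=C2^{l\alpha}$ half-spaces. Replace each half-space by its upper or lower bracket from (F2), with $\kappa=1/(2nJ_l)$. This produces a nonrandom family $\mathcal G_l$ with $\log|\mathcal G_l|\le C2^{l\alpha}\log n$. For every convex $A$, writing $m=nP(A)$, this family contains sets $G_l^\pm$ such that
$$
G_l^-\subset A\subset G_l^+,\qquad nP(G_l^+\setminus G_l^-)\le2^{-l}m+1 .
$$

Apply (F1), with $x_l=C2^{l\alpha}\log(n/\delta)$, to the functions $u1_G$ with $G\in\mathcal G_0$, and to the functions $u(1_G-1_{G'})$ with $G\in\mathcal G_l$ and $G'\in\mathcal G_{l-1}$. The total failure probability is at most $\delta$. For either sign, $nP(G_l^\pm\triangle G_{l-1}^\pm)\le3\cdot2^{-l}m+2$. Summing the increments up to level $L$ gives
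$$
|Z(u1_{G_L^\pm})|\le C\sum_{l=0}^L\bigl\{(ma_0)^{1/2}2^{l(\alpha-1)/2}+a_02^{l\alpha}\bigr\}
\le C(ma_0)^{1/2}2^{L(\alpha-1)/2}+Ca_02^{L\alpha}.
$$
If $\eta\ge1/n$, choose $L$ with $\eta/4<2^{-L}\le\eta/2$. Sandwiching $A$ between $G_L^-$ and $G_L^+$, we get
$$
|Z(u1_A)|\le\frac{\eta m}2+1+C(\eta m\cdot a_0\eta^{-\alpha})^{1/2}+Ca_0\eta^{-\alpha}\le\eta m+Ca_0\eta^{-\alpha}.
$$
If $\eta<1/n$, then (A.1) is trivial, because $|Z(u1_A)|\le n\le\eta^{-\alpha}$.

The sets $\{f_h>s\}$ are convex, so Lemma 1 applies. We may assume that $\eta_0=\epsilon_n^{2/(\alpha+1)}$ is at most $1/2$. Since $\int_{\eta_0}^{1/2}\psi\le2\eta_0^{1-\alpha}$, we have $R\le3\eta_0+r_n(h)$. Finally, $\eta_0=(a/\mathrm{ESS}_n)^{2/(D+1)}$. ∎

### Proof of Corollary 1

For the stationary chain, Part 1 follows from (2.1) and the Borel–Cantelli lemma, with $\delta=n^{-2}$. Part 2 follows from (2.1) with $\delta$ fixed and arbitrarily small.

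For any other start and any $\delta'>0$, Harris ergodicity gives an $n_0$ and a coupling under which the chain agrees with a stationary copy from time $n_0$ on, with probability at least $1-\delta'$. On this event every $Z(u1_A)$ changes by at most $n_0$. Hence (A.1) holds with $a+n_0$ in place of $a$, and Lemma 1 gives the same conclusions. Now let $\delta'\downarrow0$. ∎

### Proof of Theorem 3

*The posterior.* Let $J=3\lceil n^{1/8}\rceil$, $\Lambda=n^{3/8}$ and $v_j=(\cos(2\pi j/J),\sin(2\pi j/J))$. Put
$$
X_j=\Lambda(\langle v_j,\theta\rangle-1),\qquad W=\max_jX_j .
$$
Let $P$ have density proportional to $e^{-W_+}1_{\{W\le\Lambda\}}$. This density is log-concave, bounded and compactly supported, so its ratio to $\nu_0$ is a bounded likelihood.

By symmetry, the maximizing index $\sigma$ is uniform and independent of $W$. The variable $1+W/\Lambda$ is the gauge of a regular polygon, and its density is proportional to $\rho e^{-\Lambda(\rho-1)_+}$ on $[0,2]$. Hence the density of $W$ at $x$ is at most $4\Lambda^{-1}e^{-x_+}$ everywhere, and at least $(2\Lambda)^{-1}e^{-x}$ on $[0,\Lambda]$.

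Let $V_j=\{\sigma\in\{j-1,j,j+1\}\}$, with indices taken modulo $J$. Off $V_j$ we have
$$
\langle v_j,\theta\rangle\le\frac{\cos(3\pi/J)}{\cos(\pi/J)}\langle v_\sigma,\theta\rangle\le(1-c/J^2)\langle v_\sigma,\theta\rangle .
$$
Therefore
$$
X_j\le W_+-x_0\quad\text{off }V_j,\qquad\text{where }x_0=c\Lambda/J^2\asymp n^{1/8}. \tag{A.5}
$$

*The weights.* Fix $\lambda\ge1$ and let $\beta=1-\lambda/\log n$. For $h=\beta\Lambda v_j$, the weight $f_h$ is proportional to $w_j=e^{\beta X_j}$. Let $q$ be either $\delta/48$ or $(\log n)/208$, and put
$$
\mu=\frac n{J\Lambda}\asymp n^{1/2},\qquad x_*=\log(\mu/q)\sim\tfrac12\log n,\qquad b=e^{\beta x_*},\qquad g=1_{\{W>x_*\}}.
$$
In what follows $n$ is large, and $c$ and $C$ do not depend on $\lambda$.

For upper bounds we use $X_j\le W$ on $V_j$; by (A.5), the complement of $V_j$ contributes only $o(1)$ to $nP(w_j)$. For lower bounds we use $X_j=W$ on $\{\sigma=j\}$. Integrating against the bounds on the density of $W$ gives
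$$
\frac{c\mu\log n}\lambda\le S:=nP(w_j\wedge b)\le nP(w_j)\le\frac{C\mu\log n}\lambda, \tag{A.6}
$$
$$
nP\{(w_j-b)_+\}\ge\frac{ce^{-\lambda}\mu\log n}\lambda,\qquad nP\{(w_j\wedge b)^2\}\le C\mu e^{(2\beta-1)x_*}=Cqb^2. \tag{A.7}
$$
For the first bound in (A.7), integrate over $W\ge x_*+2$, where $w_j-b\ge w_j/2$ on $\{\sigma=j\}$. Since $\mu=qbe^{(1-\beta)x_*}$, we also have
$$
S\ge cqb\,\lambda^{-1}e^{\lambda/3}\log n. \tag{A.8}
$$

*An empty region.* Let $D_j=V_j\cap\{W>x_*\}$, so that $P(D_j)\le12q/n$. With probability tending to one, every draw has $W\le x_0/2$. Suppose that this occurs, that $D_j$ contains no draw, and that
$$
\sum_i w_j(\theta_i)\wedge b=S(1+o(1)),\qquad\sum_i\{w_j(\theta_i)\wedge b\}^2\le Cb^2\max(1,q). \tag{A.9}
$$
By (A.5), the draws off $V_j$ have $w_j\le e^{-x_0/4}$, while those in $V_j$ have $w_j\le b$ and $g=0$. Thus the truncation in (A.9) has no effect, and $\hat I_g(h)=o(1)$.

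Since $w_j>b$ implies $g=1$, (A.6) and (A.7) give $I_g(h)\ge ce^{-\lambda}$ and $B(h)/B_n(h)\ge1+ce^{-\lambda}$. This is (2.3). By (A.8) and (A.9),
$$
\mathrm{ESS}_n(h)\ge\frac{cq^2e^{2\lambda/3}\log^2n}{\lambda^2\max(1,q)},\qquad Q_n(h)\le\frac{C\lambda e^{-\lambda/3}}{q\log n}.
$$
For large $\lambda$, these are the bounds claimed in Parts 1 and 2 for the two respective values of $q$. It remains to find a suitable $j$.

*Proof of Part 1.* Take $q=\delta/48$ and $j=1$. The set $D_1$ contains no draw with probability at least $1-\delta/4$. By (A.7) and Markov's inequality, the second relation in (A.9) holds with probability at least $1-\delta/4$. The first holds with probability tending to one by Chebyshev's inequality, since $qb^2=o(S^2)$.

*Proof of Part 2.* Take $q=(\log n)/208$. Apply (F1) with $x=\log n$ to $(w_j\wedge b)/b$ and to its square. Since $b\log n=o(S)$, this shows that (A.9) holds for all $j$ simultaneously with probability at least $1-4J/n$.

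The $J/3$ sets $D_j$ with $j$ divisible by $3$ are disjoint. Each contains no draw with probability at least $e^{-13q}=n^{-1/16}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability at least $1-3n^{1/16}/J$, which tends to one. ∎

### Proof of Theorem 4

Write $\omega=\omega_n(h)$ and $w_i=w(\theta_i)$. The definitions give $nP\{(w\wedge b)^2\}=b^2$, $b/n\le\omega$ and $P\{(w-b)_+\}\le\omega$.

*Proof of Part 1.* Splitting $w$ into $w\wedge b$ and $(w-b)_+$, we get
$$
\mathbb E\Bigl(\sum_iw_i^2\Bigr)^{1/2}\le b+n\omega\le2n\omega,\qquad\mathbb E\Bigl|\frac1n\sum_iw_i-1\Bigr|\le\frac bn+2\omega\le3\omega .
$$
By Markov's inequality, $\mathrm{ESS}_n^{-1/2}\le4\omega/\delta$ with probability at least $1-\delta-6\omega$. This suffices if $\omega\le\delta/4$. Otherwise the claim is trivial, because $\mathrm{ESS}_n\ge1$.

*Proof of Part 2.* Multiply the likelihood by $e^{-w/b}$, and let $P'$ be the new posterior under $\nu_*$. Since $w$ is a convex function of $T$, the density of $T$ remains log-concave. Put $\phi=1-e^{-w/b}$, so that $\frac12\min(1,w/b)\le\phi\le\min(1,w/b)$. Then $P(\phi)\le n^{-1/2}\le0.1$, and
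$$
1-P'(w)=\frac{P(w\phi)-P(\phi)}{1-P(\phi)}\ge\frac\omega2-n^{-1/2}\ge\frac\omega4 .
$$
Thus the two values of $B(h)$ differ by at least $\omega P(f_h)/4$.

The chi-squared divergence of $P'$ from $P$ is $\mathrm{Var}_P(\phi)/\{1-P(\phi)\}^2\le1/(0.81n)$. The Kullback–Leibler divergence between the $n$-fold products is therefore less than $1.24$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-1.24}/2>2/15$. Apply this to the test which selects the value of $B(h)$ nearer to the estimate. ∎
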